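# Simultaneous Self-Organization and Uniform Convergence of the One-Dimensional Kohonen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional Kohonen algorithm with a fixed non-increasing $2k$-neighbor function, $k\ge1$, with $N\ge 2k+1$ neurons and with learning rates bounded away from 1. Once the rates add up to $CN\log N$, one open set of stimulus sequences orders *all* initial states in $[0,1]^N$. For stimuli with full support the whole cube therefore becomes ordered with positive probability. The order $N\log N$ is optimal. We also prove that convergence after ordering is almost surely uniform in the initial state, for Robbins–Monro rates, a diffuse distribution with full support and a unique equilibrium. No density is needed.

## 1. Introduction

The algorithm acts on neurons $I=\{1,\dots,N\}$. Its neighborhood function is given by $1=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_k>0$, where $k\ge1$, and $\gamma_d=0$ for $d>k$. At time $n$ a stimulus $v_n\in[0,1]$ selects a winner $w_n$ whose weight is nearest to $v_n$, and
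$$X_i^{n+1}=X_i^n+\epsilon_n\gamma_{|i-w_n|}(v_n-X_i^n),\qquad i\in I. \tag{1}$$
In probabilistic statements the $v_n$ are i.i.d. with distribution $P$. We write $X^n(x)$ for the trajectory starting at $x\in[0,1]^N$. All trajectories receive the same stimuli. Put
$$F^+=\{0<x_1<\dots<x_N<1\},\qquad F^-=\{1>x_1>\dots>x_N>0\},\qquad F=F^+\cup F^-,$$
$$\tau(x)=\inf\{n: X^n(x)\in F\},\qquad S_T=\sum_{n<T}\epsilon_n .$$
Let $j\le k$ be the least integer $j\ge1$ with $\gamma_{j+1}<\gamma_j$. Throughout we assume
$$0<\epsilon_n\le\bar\epsilon<1,\qquad N\ge 2j+1. \tag{2}$$

The theory distinguishes two phases; see [4] for a survey.

1- *Self-organization.* Ordering was established under various hypotheses in [2, 3, 5, 6, 7]. Our starting point is the theorem of Sadeghi [9], [10, Theorem 1]. For diffuse $P$ with support $[0,1]$ and $\sum\epsilon_n=\infty$, it gives $T$ and $\delta>0$ such that
$$\inf_x\ \mathbb P(\tau(x)\le T)\ge\delta. \tag{3}$$
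The successful stimuli depend on $x$, and $T$ comes from a compactness argument.

2- *Convergence.* For Robbins–Monro rates, a continuous positive density and a unique equilibrium, each ordered trajectory converges almost surely [8], [10, Theorem 2]. Uniqueness is proved in [1] under log-concavity assumptions.

In section 2 we strengthen (3). If $P$ has support $[0,1]$, then
$$\mathbb P\Big(\sup_x\tau(x)\le T\Big)>0\qquad\text{whenever } S_T\ge CN\log N,$$
where $C$ depends only on $\gamma$ and $\bar\epsilon$. The order $N\log N$ is optimal for every $\gamma$, and for $k=1$ it is optimal even in (3). In section 3 we make the convergence theorem uniform in $x$ and extend it to all diffuse $P$ with full support.

The statement in [10] also admits $j=0$. This case cannot be kept in general: for $N=3$ and $\gamma_1=\gamma_2=1/2$ no two weights ever cross. For $N\ge2k+1$ the distinction disappears.

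## 2. Self-Organization

### 2.1. Winners, Blocks and Words

Ties are treated as in [9, 10]. Neurons are *ranked* by weight, and equal weights by a fixed linear order $\sigma$ on $I$. Among nearest neurons with a common weight $y$, the highest ranked wins if $v>y$ and the lowest ranked wins if $v<y$. Any measurable rule may settle the remaining cases. Our constructions work for all $\sigma$ at once. We may therefore change coordinates affinely and relabel $i\mapsto N+1-i$.

Constants $C$ depend only on $\gamma$ and $\bar\epsilon$. With $\lambda=1/(1-\bar\epsilon)$ we have $1-\epsilon_n\ge e^{-\lambda\epsilon_n}$. Rates after time $T$ are irrelevant, so in the constructions we assume $\sum\epsilon_n=\infty$.

A *block* is a run of consecutive times together with a *target* $u$. Its *mass* is the sum of its rates. A block of *size* $\beta$ is the shortest run, from the current time, with mass at least $\beta$. The *factors* of a block are $\theta_d=\prod_n(1-\epsilon_n\gamma_d)$. They are non-decreasing in $d$, and $\theta_k\le e^{-\gamma_k\beta}$. Long runs of nearly equal stimuli are a classical tool, used for wide neighborhoods in [6].

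A *word* is a finite succession of blocks. It is played with *tolerance* $\rho$ if each stimulus is within $\rho$ of the current target. **Assertions about a word are meant for all sufficiently small $\rho>0$, uniformly in the initial states considered.** The words below can be constructed from any starting time.

Let $w$ be the winner for $u$ at $x$. We say that $u$ has *margin* $\mu>0$ if $|x_w-u|\ge\mu$ and every weight on the other side of $u$ is at distance at least $|x_w-u|+\mu$ from $u$. This holds if all points $(x_i+x_l)/2$, $i\le l$, are at distance at least $\mu$ from $u$.

**Lemma 1.**

*(i) If an interval of neurons has strictly monotone weights and contains the winner, it keeps its order. In particular $F^+$ and $F^-$ are absorbing.*

*(ii) If a block starts at $x$ and has a single winner $w$, then neuron $i$ ends within $\rho$ of $u+\theta_{|i-w|}(x_i-u)$.*

*(iii) If $u$ has margin $\mu$ and $\rho<\mu\theta_0/4$, then the winner for $u$ is the single winner of the block, and no neuron overtakes it in rank.*

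*Proof.* (i) Let the weights increase and let $i\ge w$. Then $x_{i+1}>v$, because $w$ is nearest. The step multiplies $x_i-v$ by a positive number and $x_{i+1}-v$ by one at least as large, so their order persists. The case $i<w$ is symmetric.

(ii) Iterate (1).

(iii) As long as $w$ has won, (ii) holds with partial products, which are at least $\theta_0$. So every neuron stays on its side of the stimuli, and those opposite to $w$ are farther away than $w$ by at least $\theta_0\mu-4\rho>0$. On the side of $w$ no neuron is contracted more than $w$. ∎

In any block, whatever the winners, $d_n=\min_i|X^n_i-u|$ satisfies
$$d_{n+1}\le(1-\epsilon_n)d_n+2\rho. \tag{4}$$

### 2.2. Proof of Simultaneous Self-Organization

We first order networks of bounded size. Next we grow an ordered segment inside an interval that contains no weights. The main difficulty is that no interval is empty for all $x$. Lemma 6 empties one without any knowledge of $x$.

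**Lemma 2.** *Let $\{1,\dots,m\}$, $m\ge2j+1$, be partitioned into classes, and let $W$ meet each class $A$ in at least $\min(2,|A|)$ points. If $i\mapsto\gamma_{|i-w|}$ is constant on each class for every $w\in W$, then all classes are singletons.*

*Proof.* Group the indices $i$ according to the set $W\cap[i-j,i+j]$. Since $\gamma_j>\gamma_{j+1}$, groups are unions of classes. So each group contains a point of $W$, and two points unless it is a singleton. In particular the defining sets are non-empty, and hence the groups are intervals.

Define a permutation $\phi$ of $\{1,\dots,2j+1\}$ by $\phi(i)=i+j+1$ for $i\le j$ and $\phi(i)=i-j$ otherwise. If $\phi(i)\in W$, then $i$ is the last element of its group. Thus $|W\cap[1,2j+1]|$ is at most the number of groups contained in $[1,2j+1]$. All these groups are therefore singletons.

The group of 1 lies within distance $j$ of a point of $W$, so it is one of them. Hence $1\in W$, the index $j+1$ ends a group, and $1,\dots,j+1$ are singletons. If $1,\dots,i$ are singletons and $j<i<m$, then $i+1-j\in W$, so $i+1$ is a singleton too. ∎

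**Lemma 3.** *For every $M$ there is $L=L(M,\gamma,\bar\epsilon)$ with the following property. Some word of mass at most $L$, with targets in $[-L,L]$, makes the weights strictly monotone in every network of $m$ neurons, $2j+1\le m\le M$, started in $[-1,1]^m$.*

*Proof.* The factors of a block of size 1 belong to the compact set $K$ defined by $\theta_0\ge e^{-2\lambda}$, $\theta_d=1$ for $d>k$, and
$$\theta_d=\theta_{d+1}\ \text{ if }\gamma_d=\gamma_{d+1},\qquad \theta_d\le e^{\gamma_{d+1}-\gamma_d}\theta_{d+1}\ \text{ otherwise.}$$
Fix a sequence in $K$. A *move* with target $u$ uses the next term $\theta$ and maps $y_i$ to $u+\theta_{|i-w|}(y_i-u)$, where $w$ is the winner for $u$. As in Lemma 1(i), moves preserve strict monotonicity.

Call a move *generic* if $u$ has positive margin, and neurons with equal weights afterwards had equal weights and equal factors before. All but finitely many $u$ are generic. Steps 1 and 2 show that generic moves can order any given $y$, for any given $\sigma$.

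*Step 1: separation.* Form classes of equal weight, and let $W$ consist of the highest and lowest ranked member of each. Every $w\in W$ wins for a generic target just beside $y_w$. This move splits each class on which $\gamma_{|i-w|}$ is not constant, and it merges none. By Lemma 2 we can continue until all weights are distinct.

*Step 2: ordering.* Now any neuron $w$ can be made to win by a generic target arbitrarily close to $y_w$. It therefore suffices to order $y$ by a succession of the linear maps
$$(A_wy)_i=y_w+\theta_{|i-w|}(y_i-y_w).$$
They commute with affine changes of coordinate.

Consider first $y=(0,\dots,0,1)$. The maps keep a non-decreasing vector non-decreasing and preserve its strict inequalities. Suppose a class $[s,t]$ with $s<t$ remains. If it has more than $j$ members, a winner adjacent to it splits it. Otherwise one of $s-j$ and $s+j+1$ lies in $[1,m]$ and outside the class, and this winner separates $s$ from $s+1$. So a fixed sequence of winners orders $(0,\dots,0,1)$ for all factors in $K$. By compactness it also orders a fixed neighborhood of this vector.

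Now let $y$ have distinct coordinates. Let $l\ge1$ be the largest $d\le m-2$ with $\gamma_d>\gamma_{d+1}$. Dividing the factors by $\theta_{m-1}$ changes the result only by an affine map. After this division $A_w$ contracts the neurons within distance $l$ of $w$ and fixes the others.

Put $p=m-1-l$. Apply $A_p$ many times, then $A_{p-1}$ many times, and so on down to $A_1$. Neurons $1,\dots,m-1$ come arbitrarily close to the original $y_p$, while $y_m\ne y_p$ stays fixed. Up to an affine map we have reached the neighborhood above.

*Step 3: all networks at once.* Take generic moves starting from $y=0$, for one pair $(m,\sigma)$. Perturb slightly the targets, the factors within $K$, and the initial weights, keeping the initial ranking. We may also replace the moves by blocks of small tolerance.

By induction and Lemma 1, the perturbed weights stay close to the original ones and have the same ranking after each move. Indeed, strict inequalities persist by continuity. Neurons whose original weights are equal have always had equal values of $\gamma$, so they have kept their relative rank. This is the idea of [10, Lemma 1].

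Being generic and ordering for one pair is thus an open condition on the targets, and being generic for all pairs is a dense one. As for synchronizing automata, we treat the finitely many pairs in turn. We append moves that order the current state of the next pair, and perturb them to be generic for all pairs.

The resulting targets order a whole neighborhood of $0$, for each $m$ and all nearby factor sequences. By compactness of $K^{\mathbb N}$, finitely many such target sequences cover all factor sequences. A dilation completes the proof. ∎

**Lemma 4.** *Let $J=(u-\eta,u+\eta)\subset[0,1]$ and let $\ell\ge2$ be an integer. There is a word with targets in $J$ and mass at most $C\ell\log(\ell/\eta)$ with the following property. If $u$ has margin $\eta$ at the start, with winner $w$, then at the end the neurons $i\in I$ with $|i-w|\le\ell$ have strictly monotone weights in $J$.*

*Proof.* Take $L$ from Lemma 3 with $M=2k+1+6k^2$, and put
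$$R=31^k(L+1)+202\ell,\qquad \beta=\gamma_k^{-1}\log(4R),$$
$$B=L+10(k+1)(\beta+1),\qquad D=6Re^{\lambda B}.$$
Choose coordinates in which $J=(-D,D)$. All stimuli will lie in $[-R,R]$. *Short* blocks have size $\beta$, and *long* blocks have size $\gamma_k^{-1}\log(2D/\eta)$.

Each short or long block below has margin 1, so Lemma 1 applies. A long block brings every neuron it moves within 1 of its target. A short block does the same for moved neurons that start in $[-R,R]$.

The *core* is the set of neurons already moved by a long block. It will be an interval of $I$, with weights in $[-R,R]$. A neuron outside the core will be moved only during steps of total mass at most $B$. Each such step multiplies $|X_i|+R$ by at least $e^{-\lambda\epsilon_n}$, so $|X_i|\ge e^{-\lambda B}D-R=5R$. Inductively, these neurons neither win nor affect the margins once the core exists.

*Step 1: forming the core.* A long block with target 0 creates the core $I\cap[w-k,w+k]$, with weights in $[-1,1]$. For $r=1,31,\dots,31^{k-1}$ play three long blocks with targets $20r$, $5r$, $30r$. Each triple starts with the core in $[-r,r]$ and ends with it in $[-31r,31r]$.

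We claim that a triple enlarges the core if the core is not $I$ and has at most $2k$ members. After relabelling, such a core is $[1,b]$ with $k<b\le2k$ and $b<N$. Suppose it does not grow. Then the three winners satisfy $w_1,w_2,w_3\le b-k\le k$.

If $w_1<b-k$, the neurons of $(w_1+k,b]$ stay in $[-r,r]$ and supply $w_2>k$, which is impossible. So $w_1=b-k$, and the whole core goes to $20r$ with $w_1$ ranked highest. Then $w_2$ is ranked lowest, so $w_2<b-k$. The neurons of $(w_2+k,b]$ stay near $20r$ and supply $w_3>k$, again a contradiction.

The core now has between $\min(N,2k+1)$ and $M$ members.

*Step 2: ordering the core.* The core evolves as a network of its own. The word of Lemma 3, dilated by $31^k$, makes it monotone, and we may suppose it increasing. If the core is $I$, it stays ordered from now on. Otherwise it has at least $2k+1$ members.

*Step 3: growth.* Let the core $[a,b]$ be increasing, with $b-a\ge2k$ and weights in $[-r,r]$. Play the following six blocks. The fourth is long and the others are short.

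| Target | Winner | Core neurons brought to the target |
|---|---|---|
| $r+100$ | $b$ | $[b-k,\,b]$ |
| $r+90$ | $b-k$ | $[b-2k,\,b]$ |
| $r+50$ | $b-2k$ | $[b-3k,\,b-k]\cap[a,b]$ |
| $r+80$ | $b-k+1$ | $[b-2k+1,\,b+1]\cap I$ |
| $r+55$ | $b-2k$ | $[b-3k,\,b-k]\cap[a,b]$ |
| $r+60$ | $b-k$ | $[b-2k,\,b]$ |

By Lemma 1(i), $[a,b]$ stays increasing, so each winner is determined by the preceding rows. If $b<N$, neuron $b+1$ joins the core and ends near $r+80$, above all of $[a,b]$. This holds whichever side it came from.

The same round with negated targets adds $a-1$, if $a>1$. Alternate the two rounds, $\ell$ times each, increasing $r$ by 101 after every round. The final core is monotone and contains $I\cap[w-\ell,w+\ell]$.

An outside neuron moves only while it is within distance $k$ of the core. Apart from Step 2, this lasts for at most $k+1$ pairs of rounds, each with ten short blocks. This justifies the bound $B$. Finally $\log D\le C\log\ell$, which gives the bound on the mass. ∎

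Without a margin a block may have several winners. We call such a block *split*. An initial state has only $N$ coordinates, so it cannot split many blocks whose targets are in general position.

**Lemma 5.** *Let some blocks of a word be declared adjustable. Their targets can be shifted by arbitrarily small amounts so that, for every initial state, the numbers of neurons moved by the split adjustable blocks add up to at most $8kN$.*

*Proof.* Call an adjustable block $b$ *critical* if, at its start, some $(X_i+X_l)/2$ is within $\mu$ of its target $u_b$. Fix the sequence of all winners and let $\rho\le\mu$. By (1), criticality with the pair $(i,l)$ implies
$$|f_b(x)+g_b-u_b|\le2\mu .$$
Here $f_b$ is a linear form in the initial coordinates $x_i,x_l$ that does not depend on the targets, and $g_b$ is an affine function of the earlier adjustable targets.

Suppose that $N+1$ blocks are critical, or that two blocks are critical with the same pair $(i,i)$. Then there is a non-trivial relation $\sum\alpha_bf_b=0$, and so
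$$\Big|\sum\alpha_b(g_b-u_b)\Big|\le2\mu\sum|\alpha_b| .$$
The affine function on the left is not constant, as the last block with $\alpha_b\neq0$ shows. Fix one relation for each of the finitely many choices of winners, blocks and pairs. Choose the targets outside the zero sets of the resulting functions, and then take $\mu$ small. Both suppositions become impossible. By Lemma 1(iii), for small $\rho$ only critical adjustable blocks can be split. So at most $N$ of them are split.

Within a block put $E^n_i=|X_i^n-u|-d_n$. A winner has $E^n_i\le2\rho$, and (4) gives $E^{n+1}_i\ge(1-\epsilon_n)E^n_i-3\rho$. Suppose neuron $i$ starts at distance at least $\mu$ from $u$ and is not moved by the first step, whose rate is $\epsilon$. After that step $E_i\ge\epsilon\mu-2\rho$. For small $\rho$ this neuron never wins in the block.

A block therefore moves at most $4k+1+(2k+1)\nu$ neurons, where $\nu$ counts the weights initially within $\mu$ of its target. Each neuron is counted in $\nu$ for at most one adjustable block. The total is at most $(6k+2)N\le8kN$. ∎

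**Lemma 6.** *There is a word with targets in $(0,1)$ and mass at most $CN\log N$ that takes $[0,1]^N$ into $[0,5/6]^N$.*

*Proof.* Let $\Delta=1/(1000k^4N)$, and let $p$ be the least integer with $(2/3)^p\le\Delta/10$. Thus $p\le C\log N$. Put
$$q=7k^2p,\qquad \ell=25k^4p,\qquad Q=\lceil34k^2N/p\rceil+51k^4,$$
$$r_s=\tfrac12(2/3)^p8^{-s},\qquad \zeta=r_q/100 .$$
Note that $Q\Delta\le1/10$.

The word consists of $Q$ passes. In pass $t=0,\dots,Q-1$ put $e=t\Delta$ and $z=e+\Delta/2$, and play:

- (a) $p$ blocks with nominal targets $z+(2/3)^s$, $s=1,\dots,p$, the last of which is $z+2r_0$;
- (b) $q$ blocks with nominal targets $z+2r_s$, $s=1,\dots,q$;
- (c) the word of Lemma 4 for $J=(z,z+r_q)$, with $2\ell$ in place of $\ell$.

The blocks in (a) and (b) have size $\gamma_k^{-1}\log(1/\zeta)\le Cp$. A pass has mass at most $Cp^2$, so the total mass is at most $CN\log N$.

Declare all blocks in (a) and (b) adjustable, and apply Lemma 5 to the whole word with shifts at most $\zeta$. By (4), each of these blocks ends with some weight within $3\zeta$ of its nominal target. If it is not split, it moves at most $3k$ neurons, and all of them end that close.

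Let $Z$ be the set of neurons with weight at least $e$ at the start of a pass. Let $Z'$ be the set of those with weight at least $e+\Delta$ at its end. All stimuli are below $5/6$, so it suffices to show that $Z$ is empty in some pass. Suppose it never is. For $A\subset I$ define
$$\Psi(A)=|A|+\big|\{i\in\mathbb Z:\operatorname{dist}(i,A)\le\ell\}\big| .$$
Let $c$ be the sum, over the split adjustable blocks of the pass, of the numbers of neurons moved. We shall prove
$$\Psi(Z')\le\Psi(Z)-p+4kc. \tag{5}$$

*The cost of (a) and (b).* At the start of each of these blocks some weight lies in $[e,y]$. Here $y=1$ for the first block, and otherwise $y$ is the previous nominal target plus $3\zeta$. The stimuli of the block lie in $[(e+y)/2,y]$. So that weight stays in $[e,y]$, and it is nearer to each stimulus than any weight below $e$. Every winner therefore has weight at least $e$. Hence it belongs to $Z$ or has already been moved in this pass.

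Let $Z_a$ consist of $Z$ and the neurons moved in (a). Let $Z_b$ consist of $Z_a$ and the neurons moved in (b). Each new member is within distance $k$ of an earlier member, so it raises $\Psi$ by at most $1+k\le2k$. Thus
$$\Psi(Z_a)\le\Psi(Z)+2k(3kp+c),\qquad \Psi(Z_b)\le\Psi(Z)+2k\big(3k(p+q)+c\big). \tag{6}$$
The stimuli in (b) and (c) are below $e+\Delta$. So every member of $Z'$ had weight at least $e+\Delta$ at the end of (a). In particular $Z'\subset Z_a$.

*The effect of (b).* Let $U_s=(z-2r_s,z+r_s)$. Let $a_s$ count the neurons in $U_s$ after the $s$-th block of (b), with $a_0$ counted at the end of (a). There are three cases.

- Suppose $a_{s-1}=0$. Then $(z-16r_s,z+8r_s)$ contains no weight, while some weight is within $3\zeta$ of $z+16r_s$. The next target has margin $r_s$, so its block is not split, and $a_s=0$.
- Suppose $a_{s-1}>0$ and the block is not split. Every moved neuron ends outside $U_s$. Either some neuron in $U_{s-1}$ is already outside $U_s$, or the winner is in $U_s$ and leaves it. So $a_s\le a_{s-1}-1$.
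- If the block is split and moves $\nu\ge1$ neurons, then $a_s\le a_{s-1}+\nu\le a_{s-1}-1+2\nu$.

Consequently $a_q=0$ or $a_0>q-2c$.

*Proof of (5).* Suppose $a_0>q-2c$. These $a_0$ neurons belong to $Z_a\setminus Z'$, so (6) gives
$$\Psi(Z')\le\Psi(Z)+6k^2p+2kc-q+2c\le\Psi(Z)-p+4kc .$$
Suppose instead that $a_q=0$. Then the center of $J$ has margin $r_q/2$. Its winner $w$ lies above it and so belongs to $Z_b$. By Lemma 4, $Z'$ contains no neuron within distance $2\ell$ of $w$. Thus the integers within distance $\ell$ of $w$ are counted in $\Psi(Z_b)$ but not in $\Psi(Z')$, and
$$\Psi(Z')\le\Psi(Z_b)-2\ell\le\Psi(Z)+48k^4p+2kc-50k^4p .$$
This proves (5) in both cases.

Initially $\Psi=2N+2\ell$. Summing (5) over the passes and using Lemma 5, we get
$$Qp\le2N+2\ell+32k^2N\le34k^2N+50k^4p,$$
which contradicts the choice of $Q$. ∎

**Theorem 1.** *There is $C=C(\gamma,\bar\epsilon)$ with the following property. Assume (2) and $S_T\ge CN\log N$. Then there are non-empty open intervals $J_0,\dots,J_{T-1}\subset[0,1]$ such that*
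$$v_n\in J_n\ \text{ for all } n<T\quad\Longrightarrow\quad X^T(x)\in F\ \text{ for all }x\in[0,1]^N .$$
*In particular, if $\operatorname{supp}P=[0,1]$, then*
$$\mathbb P\Big(\sup_x\tau(x)\le T\Big)\ge\delta:=\prod_{n<T}P(J_n)>0 .$$
*If moreover the rate is constant, then $\mathbb P(\sup_x\tau(x)>sT)\le(1-\delta)^s$ for all $s\in\mathbb N$.*

*Proof.* Play the word of Lemma 6. Afterwards $u=11/12$ has margin $1/12$ for every trajectory, and Lemma 4 with $\ell=N$ takes all trajectories to $F$. The total mass is at most $CN\log N\le S_T$, so the word ends by time $T$. Take for $J_n$ a small interval around the current target, and $(0,1)$ after the end of the word. For the last assertion use $s$ disjoint periods of length $T$. ∎

The first assertion is deterministic, so it also applies to dependent stimuli.

### 2.3. Optimality of the Bound

The first estimate below is an analogue of the counting bound for sorting. The second allows the stimuli to depend on the initial state.

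**Theorem 2.**

*(i) Put $\Gamma=1+2(\gamma_1+\dots+\gamma_k)$. For every stimulus sequence,*
$$\operatorname{vol}\{x:\tau(x)\le T\}\le 2e^{\lambda\Gamma S_T}/N! .$$
*Hence the conclusion of Theorem 1 requires $S_T\ge\log(N!/2)/(\lambda\Gamma)$.*

*(ii) Let $k=1$, $N\ge200$ and $x_i=\min(i,N+1-i)/N$. If some stimulus sequence gives $\tau(x)\le T$, then*
$$S_T\ge\frac{N}{140(\lambda+3)}\log\frac{\gamma_1N}{800}.$$

*Proof.* (i) Let $V_w$ be the set of states in which $w$ is strictly nearest to $v_n$. These sets are disjoint and cover the cube up to a null set. Step $n$ maps $V_w$ affinely into itself, with determinant at least $e^{-\lambda\Gamma\epsilon_n}$. Taking a preimage therefore multiplies volume by at most $e^{\lambda\Gamma\epsilon_n}$. The set $F$ is absorbing and has volume $2/N!$.

(ii) For $1<i<N$ put $s_i=X_i-\min(X_{i-1},X_{i+1})$. Initially all $s_i$ are positive. Let a prime denote the effect of one step, with rate $\epsilon$, stimulus $v$ and winner $w$. If all $s_i$ are positive, we claim that
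$$s_i'\ge(1-\epsilon)s_i\ \text{ if }|w-i|\le1,\qquad s_i'\ge s_i\ \text{ otherwise.} \tag{7}$$
In particular positivity persists.

Choose $l=i\pm1$ with $s_i=X_i-X_l$, taking $l=w$ if possible. With $g_p=\epsilon\gamma_{|p-w|}$,
$$X_i'-X_l'=(1-g_i)s_i+(g_i-g_l)(v-X_l)=(1-g_l)s_i+(g_l-g_i)(X_i-v).$$

- If $w=l$, then $v<X_i$, and the second form gives (7).
- If $w$ is $i$ or its other neighbor, then $X_w>X_l$. So $v>X_l$, and the first form gives (7).
- If $w$ lies beyond $l$, positivity of the $s_p$ gives $X_w<X_l$. So $v<X_l$, neuron $l$ does not rise, and neuron $i$ does not move.
- In the remaining case neither neuron moves.

Fix $4\le i\le N-3$ and put $M=\sum_{|p-i|\le2}s_p$. Consecutive neurons in $[i-2,i+2]$ differ in weight by at most $M$. We show that
$$\gamma_1|X_i'-X_i|\le M'-M+3\epsilon M\qquad\text{if }|w-i|\le3. \tag{8}$$
By (7), $M'\ge(1-\epsilon)M$, so only $|w-i|\le1$ needs attention. If $v\le X_w$, or if $w$ has a higher neighbor, then $|v-X_i|\le2M$ and (8) follows. Otherwise $v>X_w\ge X_{w+1}$. Then $s_{w+1}=X_{w+1}-X_{w+2}$ grows by at least $\epsilon\gamma_1(v-X_w)$, while $|X_i'-X_i|\le\epsilon(v-X_w)+\epsilon M$. Again (8) follows.

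Steps with $|w-i|>3$ fix $X_i$ and do not decrease $M$. Let $B_i$ be the mass of the other steps before time $T$, and let $M_i$ be the final value of $M$. By (7), $M\le e^{\lambda B_i}M_i$ at all earlier times. Summing (8) yields
$$\gamma_1|X_i^T-x_i|\le(1+3B_i)e^{\lambda B_i}M_i\le e^{(\lambda+3)B_i}M_i .$$

By symmetry let $X^T$ be increasing. Either all neurons in $[N/2+1,\,5N/8]$ end at or below $1/4$, or all neurons in $[7N/8+1,\,N-3]$ end above $1/4$. In both cases at least $N/8-5$ neurons of $[4,N-3]$ are displaced by $1/8$ or more.

Since $\sum_iM_i\le5$, at most $N/20$ neurons have $M_i>100/N$. So at least $N/20$ neurons satisfy $(\lambda+3)B_i\ge\log(\gamma_1N/800)$. The assertion follows from $\sum_iB_i\le7S_T$. ∎

## 3. Almost Sure Convergence

In this section a stimulus at a midpoint is given to the neuron with the smaller index. For $x\in\overline{F^+}$ put
$$w(x,v)=1+\#\{l<N: x_l+x_{l+1}<2v\},\qquad G_i(x,v)=\gamma_{|i-w(x,v)|}(v-x_i).$$
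The mean differential equation is $\dot x=h(x)$, where $h(x)=\int G(x,v)\,P(dv)$. For diffuse $P$ the field $h$ is continuous. Inequalities between vectors are meant coordinatewise.

The case of discontinuous densities was left open in [10]. We use a pointwise form of the cooperativity found in [8], together with Tarski's fixed point argument and the comparison of upper limits familiar from monotone systems.

**Lemma 7.** *Let $P$ be diffuse with support $[0,1]$, and let $x,y,z\in\overline{F^+}$.*

*(i) If $x\le y$ and $x_i=y_i$, then $G_i(x,v)\le G_i(y,v)$. If $x_i=x_{i+1}$, then $G_i(x,v)\le G_{i+1}(x,v)$.*

*(ii) Every zero of $h$ lies in $F^+$.*

*(iii) If $h(z)\ge0$, then $h$ has a zero $y\ge z$. If $h(z)\le0$, it has a zero $y\le z$.*

*Proof.* (i) For $v>x_i$ we have $i\le w(y,v)\le w(x,v)$. For $v<x_i$ we have $w(y,v)\le w(x,v)\le i$. If $x_i=x_{i+1}$, then $w(x,v)\ge i+1$ for $v>x_i$ and $w(x,v)\le i$ for $v<x_i$. Both claims follow because $\gamma$ is non-increasing.

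(ii) Let $h(x)=0$. If some weights were 0, the last such neuron would have $h_i(x)>0$. Weights equal to 1 are excluded in the same way. So the first and last neuron of each class of equal weights win with positive probability. If $x_i=x_{i+1}$, the non-negative function $G_{i+1}-G_i$ has integral 0. Hence $\gamma_{|i-w|}=\gamma_{|i+1-w|}$ for all these winners, and Lemma 2 applies.

(iii) Maximize $\sum y_i$ over the compact set $\{y\in\overline{F^+}:y\ge z,\ h(y)\ge0\}$. Suppose some $h_i(y)$ is positive, and take the largest such $i$. Then $y_i<1$, and by (i) also $y_i<y_{i+1}$ if $i<N$. By (i) and continuity, a small increase of $y_i$ preserves $h\ge0$. This contradicts maximality. The second claim is symmetric. ∎

**Theorem 3.** *Assume (2) and the following conditions:*

*(i) $\sum\epsilon_n=\infty$ and $\sum\epsilon_n^2<\infty$;*

*(ii) $P$ is diffuse and $\operatorname{supp}P=[0,1]$;*

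*(iii) $h$ has a unique zero $x^*$ in $F^+$.*

*Then $\sup_{x\in F^+}|X^n(x)-x^*|\to0$ with probability 1.*

*Proof.* For each $i$ and each closed rational box $B$ meeting $\overline{F^+}$, put
$$g_{i,B}(v)=\sup\{G_i(y,v):y\in B\cap\overline{F^+}\}.$$
By martingale convergence, almost surely all the series $\sum\epsilon_n\big(g_{i,B}(v_n)-\int g_{i,B}\,dP\big)$ converge. Fix such stimuli, and define $z\in\overline{F^+}$ by $z_i=\limsup_n\sup_{x\in F^+}X^n_i(x)$.

Suppose $h_i(z)<0$. For all but finitely many $v$, the function $G_i(\cdot,v)$ is continuous at $z$. So there are $\eta>0$ and a rational box $B\supset\prod_l[z_l-\eta,z_l+\eta]$ such that $g=g_{i,B}$ has negative integral.

For large $n$ all trajectories satisfy $X^n\le z+\eta$. If also $X^n_i\ge z_i-\eta$, then Lemma 7(i) with $y=\max(X^n,z-\eta)$ gives
$$X_i^{n+1}-X_i^n\le\epsilon_ng(v_n).$$
For large $s$ we have $\epsilon_s\le\eta/4$. Moreover the sums $\sum_{n=s}^t\epsilon_ng(v_n)$ are at most $\eta/4$ and tend to $-\infty$ as $t\to\infty$. Hence every trajectory falls below $z_i-\eta$ in coordinate $i$ by a time independent of $x$, and afterwards it never exceeds $z_i-\eta/2$. This contradicts the definition of $z_i$.

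Thus $h(z)\ge0$, and Lemma 7 gives $z\le x^*$. The same argument with reversed inequalities gives $\liminf_n\inf_xX_i^n(x)\ge x_i^*$ for all $i$. ∎

The proof applies equally to $F^-$ and to any starting time. So under the hypotheses of Theorem 3, with probability at least the $\delta$ of Theorem 1, all trajectories from $[0,1]^N$ converge uniformly, each to $x^*$ or to its mirror image.

Two questions are not settled here. First, Theorems 1 and 2 determine when simultaneous ordering becomes possible, but they give no useful estimate of $\delta$, and hence none of the typical value of $\sup_x\tau(x)$. Second, for $k\ge2$ we do not know whether stimuli adapted to the initial state can always order it with $S_T=o(N\log N)$.

## References

[1] M. Benaïm, J.-C. Fort, G. Pagès, Convergence of the one-dimensional Kohonen algorithm, *Adv. Appl. Probab.* 30 (1998), 850–869.

[2] C. Bouton, G. Pagès, Self-organization and a.s. convergence of the one-dimensional Kohonen algorithm with non-uniformly distributed stimuli, *Stochastic Process. Appl.* 47 (1993), 249–274.

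[3] M. Cottrell, J.-C. Fort, Étude d'un processus d'auto-organisation, *Ann. Inst. H. Poincaré Probab. Statist.* 23 (1987), 1–20.

[4] M. Cottrell, J.-C. Fort, G. Pagès, Theoretical aspects of the SOM algorithm, *Neurocomputing* 21 (1998), 119–138.

[5] E. Erwin, K. Obermayer, K. Schulten, Self-organizing maps: ordering, convergence properties and energy functions, *Biol. Cybern.* 67 (1992), 47–55.

[6] J. A. Flanagan, Self-organisation in the one-dimensional SOM with a reduced width neighbourhood, *Proc. WSOM'97* (1997), 268–273.

[7] J.-C. Fort, G. Pagès, On the a.s. convergence of the Kohonen algorithm with a general neighborhood function, *Ann. Appl. Probab.* 5 (1995), 1177–1216.

[8] A. A. Sadeghi, Asymptotic behavior of self-organizing maps with nonuniform stimuli distribution, *Ann. Appl. Probab.* 8 (1998), 281–299.

[9] A. A. Sadeghi, Self-organization property of Kohonen's map with general type of stimuli distribution, *Neural Networks* 11 (1998), 1637–1643.

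[10] A. A. Sadeghi, Self-organization and convergence of the one-dimensional Kohonen algorithm, *Proc. ESANN* (1998).
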